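# Scheduled Staleness Accelerates Asynchronous Proximal Gradient Methods to Nearly Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper asks whether out-of-date gradients can make the proximal gradient method faster. We show that they can, by nearly as much as momentum does. The master server keeps only the current iterate, all stepsizes and delays are fixed in advance, and every use of a gradient counts as one oracle call. For convex composite problems, $K$ calls to $K^{o(1)}$ processors reduce the squared gradient norm to $K^{-2+o(1)}$. The best known rate without delays is about $K^{-1.272}$. Strongly convex problems with condition number $\kappa$ take $\kappa^{1/2+o(1)}\log(1/\epsilon)$ calls. When the loss and the regularizer are both non-convex, with negative curvature at most $\rho$, the optimal rate $\sqrt{L\rho}/K$ is attained up to a factor $(L/\rho)^{o(1)}$. We also prove that growing delays are necessary: under any fixed delay bound, no schedule converges faster than $K^{-5/3}$.*

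**Keywords:** Non-convex Composite Optimization, Asynchronous Algorithms, Proximal Gradient Methods, Acceleration, Lower Bounds.

## 1. Introduction

Asynchronous methods let a master server use gradients that were computed at old iterates. Their analyses usually treat staleness as an error, and ask how much of it can be tolerated [2, 3, 4].

He, Gong and Cui [1] studied such a method, ARSPG, for the composite problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=h(x)+r(x).\tag{1}$$

Here $h$ is smooth, and both $h$ and $r$ may be non-convex. A convex constraint can be included in $r$. Their bounds deteriorate with the delay, yet in their experiments the asynchronous method was sometimes slightly better than the synchronous one. They attributed this to the stale gradients. This raises the question of how much staleness can gain.

We study the iteration

$$x_k=\arg\min_x\Big\{\langle H_k,x\rangle+r(x)+\frac{\|x-x_{k-1}\|^2}{2\eta_k}\Big\},\qquad H_k=\sum_{i=1}^{m_k}w_{k,i}\nabla h(x_{k-1-\tau_{k,i}})+\xi_k.\tag{2}$$

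The stepsizes $\eta_k$ are positive, the weights $w_{k,i}\ge0$ sum to one, and $\xi_k$ is the oracle error. ARSPG is the case of equal weights. If $r\equiv0$ and the gradients are exact, the weights add no generality, because (2) splits into $m_k$ steps of plain delayed gradient descent,

$$x_k=x_{k-1}-\eta_k\nabla h(x_{k-1-\tau_k}).\tag{3}$$

The cost of a run is $K=\sum_k m_k$, so a gradient that is used twice is paid for twice. This rules out a direct imitation of momentum. Writing each of $N$ momentum steps as a combination of all past gradients costs order $N^2$ calls, which cancels the acceleration.

Nevertheless, we show that a suitable choice of stepsizes, weights and delays makes (2) optimal among all first-order methods, up to a subpolynomial factor.

### 1.1. Related Work

Arjevani, Shamir and Srebro [5] showed that a fixed delay slows gradient descent down. Mishchenko et al. [6] showed that asynchronous SGD can beat mini-batch SGD, because processors need not wait. Mitliagkas et al. [7] observed that geometric delays act like momentum in expectation. Gürbüzbalaban et al. [8] study explicit momentum under a fixed delay.

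The closest results accelerate (3) without delays, by the choice of stepsizes. The silver stepsizes of Altschuler and Parrilo [9, 10] give the rate $K^{-p}$, where $p=\log_2(1+\sqrt2)\approx1.272$. They take about $\kappa^{0.786}\log(1/\epsilon)$ steps on strongly convex problems. The same exponent is known for the squared gradient norm [11] and for proximal gradient descent [12]. Ma and Chen [13] showed that predetermined stepsizes cannot attain the rate $K^{-2}$ in function value.

Momentum attains $K^{-2}$ for function values [14] and for squared gradient norms [15, 16]. For weakly convex problems it attains $\sqrt{L\rho}/K$ up to logarithms [17]. These orders are optimal [18, 19, 20].

TABLE 1. Rates with exact gradients.

| Reference | $h$ | $r$ | Momentum | Delays | Rate |
|---|---|---|---|---|---|
| ARSPG [1] | non-convex | non-convex | no | arbitrary, $\le\tau$ | $(\tau+1)^2/K$ |
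| [10, 11, 12] | convex | 0 or convex | no | none | $K^{-1.272}$ |
| [14, 15, 16] | convex | 0 or convex | yes | none | $K^{-2}$ |
| This paper | convex | convex | no | scheduled | $K^{-2+o(1)}$ |
| This paper | non-convex | non-convex | no | scheduled | $(L/\rho)^{o(1)}\sqrt{L\rho}/K$ |
| This paper | convex | 0 | no | bounded | $\Omega(K^{-5/3})$ |

Our proofs draw on several earlier ideas. Theorem 3.2 nests the accelerated framework of Monteiro and Svaiter [21] inside itself. The schedule of Theorem 3.1 was suggested by reversing that construction in time, as in H-duality [22]. Its analysis accumulates regularizers, somewhat as in [23]. Letting selected long steps open new coordinates of a hard function is an idea from the synchronous lower bounds, beginning with [13].

### 1.2. Contributions

- We give an explicit schedule for (2) that is nearly optimal for convex, strongly convex and "non-convex + non-convex" problems. It needs few processors and allows inexact gradients (Theorem 3.1 and Corollary 3.1).
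- We show that the plain recursion (3) attains $K^{-2+o(1)}$ in function value as well (Theorem 3.2).
- We prove a $K^{-5/3}$ lower bound for every schedule with bounded delays (Theorem 4.1). Asynchronous schedules are therefore polynomially faster than all synchronous ones.

Section 2 fixes notation. Section 3 presents the method and its guarantees, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the Appendix.

## 2. Notions and Preliminaries

The norm is Euclidean. A function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex, and then $\partial f(x):=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Write

$$\Phi^*=\inf\Phi,\qquad \Delta=\Phi(x_0)-\Phi^*,\qquad \|\partial\Phi(x)\|=\operatorname{dist}\big(0,\nabla h(x)+\partial r(x)\big).$$

**Assumption 1.** *The gradient $\nabla h$ is $L$-Lipschitz on $\mathbb R^d$, $r$ is proper and lower semicontinuous, and $\Delta<\infty$. Both $h$ and $r$ are $\rho$-weakly convex, with $0\le\rho\le L/64$.*

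The last inequality can always be arranged by enlarging $L$. The assumption thus covers any smooth loss with the MCP or SCAD penalty. The convex case is $\rho=0$.

For $s\in\partial r(x)$ and $s'\in\partial r(y)$ we have

$$r(y)\ge r(x)+\langle s,y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad \langle s-s',x-y\rangle\ge-\rho\|x-y\|^2.\tag{4}$$

A convex $f$ with $L'$-Lipschitz gradient satisfies $f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\|\nabla f(y)-\nabla f(x)\|^2/(2L')$ [18, Theorem 2.1.5]. Apply this to $h+\frac\rho2\|\cdot\|^2$ and use $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$. This gives

$$h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge\frac{\|\nabla h(y)-\nabla h(x)\|^2}{8L}-\rho\|y-x\|^2.\tag{5}$$

We also use Nesterov's sequence, defined by $a_0=0$, $a_i>0$ and $a_i^2=a_{i-1}^2+a_i$ for $i\ge1$. It satisfies $a_1=1$, $a_i^2=a_1+\dots+a_i$ and $i/2\le a_i\le i$.

## 3. Asynchronous First-order Method

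### 3.1. Synchronous Algorithm

When all delays are zero, (2) is the proximal gradient method, and only the stepsizes can be chosen. Fast convergence requires long steps. A synchronous method must take a long step all at once and repair the overshoot afterwards. With delays, a long step can be spread over many iterations, while fresher gradients correct it along the way.

### 3.2. Asynchronous Algorithm

Fix integers $n\ge1$ and $D\ge0$, and put

$$N=n^D,\qquad m=\max\{1,(n-1)D\},\qquad A=a_n^D.$$

For $1\le k\le N$, let $i_0,\dots,i_{D-1}$ be the base-$n$ digits of $N-k$, and set

$$t_k=\frac1{4\sqrt L}\prod_{\ell=0}^{D-1}\frac{a_{i_\ell+1}}{a_n},\qquad S_k=t_1+\dots+t_k,\qquad S_0=0.$$

Each index $1\le j<N$ has an *expiry time* $j^+>j$. The number $N-j^+$ is obtained from $N-j$ by setting its lowest nonzero digit to zero. The indices alive at iteration $k$ are $\mathcal A_k=\{j:1\le j<k\le j^+\}$. Define recursively

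$$W_k=1+\sum_{j\in\mathcal A_k}\omega_j,\qquad \omega_j=\frac{t_jW_j}{S_{j^+}-S_j}.\tag{6}$$

Finally, let

$$c_{k,k}=t_kW_k,\qquad c_{k,j}=\omega_j(S_{j^+}-S_k)\quad(j\in\mathcal A_k),\qquad c_{k,j}=0\quad\text{otherwise}.$$

**Lemma 3.1.** *For $1\le k\le N$ the following hold.*

*(a) We have $c_{k,j}\ge0$, $\sum_jc_{k,j}=S_k$ and $c_{N,N}=S_N$.*

*(b) We have $t_k^2W_k=1/(16L)$, $S_N^2=A^2/(16L)$ and $|\mathcal A_k|\le(n-1)D$.*

**Algorithm 1** (one epoch with scheduled staleness).

1. **Input:** a point $x_0$ and the parameters $L,n,D$.
2. **For** $k=1,\dots,N$:
   - **Processors:** return the gradients at $x_{k-1}$ and at $x_j$, $j\in\mathcal A_k$.
   - **Master server:** take the step (2) with $\eta_k=t_kS_k$ and
   $$H_k=\frac1{S_k}\Big(c_{k,k}\nabla h(x_{k-1})+\sum_{j\in\mathcal A_k}c_{k,j}\nabla h(x_j)\Big)+\xi_k.$$
3. **Output:** $x_N$.

By Lemma 3.1(a), the weights sum to one. Moreover, $k-1\in\mathcal A_k$ for $k\ge2$, and $\mathcal A_{k+1}\subseteq\mathcal A_k\cup\{k\}$. Hence $m$ processors suffice, each holding one iterate until it expires. An epoch costs at most $mN$ calls.

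### 3.3. Theoretical Aspects

**Theorem 3.1.** *Let Assumption 1 hold, and suppose $64mA^2\rho\le L$. For arbitrary errors $\xi_k$, Algorithm 1 satisfies*

$$\|\partial\Phi(x_N)\|^2\le\frac{64L\,[\Phi(x_0)-\Phi(x_N)]}{A^2}+8\sum_{k=1}^N\|\xi_k\|^2.$$

The proof is in Appendix 6.2. Since $A\ge2^{-D}N$, each digit loses at most a factor of two in $A$, and it costs $n-1$ processors. Taking $n=2^D$ balances the two effects.

**Corollary 3.1.** *Let Assumption 1 hold, and let $K\ge1$ be a budget of calls.*

*(a) Case I: $h$ and $r$ may be non-convex. Let $\tau\in[0,\infty]$, suppose $\mathbb E\|\xi_k\|^2\le\sigma^2$ for all $k$, and put*

$$Z=\min\{K,\ \tau+1,\ \sqrt{L/\rho}\}.$$

*There is a schedule with at most $K$ calls, delays at most $\tau$, and at most $4^{\sqrt{\log_2Z}}$ processors, for which the output $x_R$ of a uniformly random epoch satisfies*

$$\mathbb E\|\partial\Phi(x_R)\|^2\le2^{13+8\sqrt{\log_2Z}}\,\frac{L\Delta}{KZ}+8Z\sigma^2.$$

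*(b) Case II: $h$ and $r$ are convex and the gradients are exact. A single epoch with at most $K$ calls and at most $4^{\sqrt{\log_2K}}$ processors gives*

$$\|\partial\Phi(x_N)\|^2\le2^{18+10\sqrt{\log_2K}}\,\frac{L\Delta}{K^2}.$$

*If $h$ is also $\mu$-strongly convex and $\kappa=L/\mu$, repeated epochs give $\Phi(x)-\Phi^*\le\epsilon\Delta$ within $\sqrt\kappa\,2^{\mathcal O(1+\sqrt{\log\kappa})}\lceil\log_2(1/\epsilon)\rceil$ calls.*

**Remark 3.1.** In Case I, permitting delays up to $\tau$ improves the usual rate $L\Delta/K$ by a factor $\tau^{1-o(1)}$. The improvement continues until the optimal first-order rate is reached. The delays here are chosen by the designer, whereas those in [1] are arbitrary.

**Remark 3.2.** For fixed $n\ge2$, only $\mathcal O(\log K)$ processors are needed. The convex rate is then $K^{-2\log_na_n}$ up to logarithms. Already $n=2$ gives the exponent $2\log_2\frac{1+\sqrt5}2\approx1.388$, which exceeds the silver exponent.

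**Remark 3.3.** Only the mean-square error of the oracle is used. Case I therefore applies to mini-batches of stochastic gradients or of the zeroth-order estimates of [1]. For unbiased gradients with variance $\sigma_0^2$, batches of size $\lceil16Z\sigma_0^2/\epsilon\rceil$ make the noise term at most $\epsilon/2$.

For function values we use a second schedule. Define the projected gradient

$$g_X(y)=L(y-y'),\qquad y'=\arg\min_x\big\{\langle\nabla h(y),x\rangle+r(x)+\tfrac L2\|x-y\|^2\big\}.$$

We let the processors return $g_X$, as in [24]. It equals $\nabla h$ when $r\equiv0$.

**Theorem 3.2.** *Let Assumption 1 hold with $\rho=0$, and let $x^*$ minimize $\Phi$. For every $K\ge1$ there are $T\le K$, positive stepsizes and delays, depending only on $K$ and $L$, such that the recursion $x_k=x_{k-1}-\eta_kg_X(x_{k-1-\tau_k})$ satisfies*

$$\Phi(x_T)-\Phi^*\le2^{11+10\sqrt{\log_2K}}\,\frac{L\|x_0-x^*\|^2}{K^2}.$$

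The proof is in Appendix 6.4. Unlike Algorithm 1, this schedule keeps many stale iterates alive at once.

## 4. Methods with Bounded Delay

The nearly optimal convex schedules use delays that grow with $K$. This cannot be avoided.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Fix $L,\Delta>0$, integers $T\ge1$ and $\tau\ge0$, and any predetermined schedule for (2) with delays at most $\tau$. Let $r\equiv0$, $x_0=0$ and $\xi_k=0$. Then there is a convex $h$ in dimension at most $T+1$, with $L$-Lipschitz gradient and $h(0)-\min h=\Delta$, such that*

$$\|\nabla h(x_T)\|^2\ge e^{-C\log^2(\tau+2)}\,\frac{L\Delta}{T^{5/3}}.$$

The proof is in Appendix 6.5.

**Remark 4.1.** Since $T\le K$, this also bounds the rate per call. The gain in Corollary 3.1(b) is thus impossible for synchronous schedules, and for any fixed $\tau$ in the bounded-delay assumption of [1]. It requires delays of at least $\exp(\Omega(\sqrt{\log K}))$. We have not optimized the exponent $5/3$, and we do not claim to improve on existing lower bounds for $\tau=0$.

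## 5. Conclusion

Stale gradients can replace momentum in the proximal gradient method at a subpolynomial cost, even when both the loss and the regularizer are non-convex. For convex problems, the optimal exponent of delayed gradient descent is 2, and bounded delays cannot reach it.

These results are asymptotic and count oracle calls. We make no claim about running time, or about the uniformly random delays used in the experiments of [1]. Three questions remain open:

1. Is the factor $2^{\mathcal O(\sqrt{\log K})}$ necessary?
2. Can a bounded number of processors achieve exponents close to 2?
3. Do equal weights suffice when the master applies a nonzero regularizer?

## References

[1] W.-W. He, X.-J. Gong, and Z.-X. Cui, "Asynchronous parallel stochastic proximal gradient methods for non-convex composite optimization," *Journal of Network Intelligence*, vol. 10, no. 2, 2025.

[2] A. Agarwal and J. C. Duchi, "Distributed delayed stochastic optimization," *NIPS*, 2011.

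[3] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," *NIPS*, 2015.

[4] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "An asynchronous mini-batch algorithm for regularized stochastic optimization," *IEEE Transactions on Automatic Control*, 2016.

[5] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *ALT*, 2020.

[6] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," *NeurIPS*, 2022.

[7] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton*, 2016.

[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *Journal of the ACM*, 2025.

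[10] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Mathematical Programming*, 2025.

[11] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated objective gap and gradient norm convergence for gradient descent via long steps," *INFORMS Journal on Optimization*, 2025.

[12] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," *COLT*, 2025.

[13] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," preprint, 2026.

[14] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, 2009.

[15] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *Journal of Optimization Theory and Applications*, 2021.

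[16] J. Lee, C. Park, and E. K. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," *NeurIPS*, 2021.

[17] W. Kong, J. G. Melo, and R. D. C. Monteiro, "Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs," *SIAM Journal on Optimization*, 2019.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: First-order methods," *Mathematical Programming*, 2021.

[20] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," *ICML*, 2019.

[21] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM Journal on Optimization*, 2013.

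[22] J. Kim, A. Ozdaglar, C. Park, and E. K. Ryu, "Time-reversed dissipation induces duality between minimizing gradient norm and function value," *NeurIPS*, 2023.

[23] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[24] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: An algorithmic framework for asynchronous parallel coordinate updates," *SIAM Journal on Scientific Computing*, 2016.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

(a) Nonnegativity is immediate. By (6), for $j<k$,

$$c_{k,j}=c_{k-1,j}-t_k\omega_j\mathbf 1\{j\in\mathcal A_k\}.\tag{7}$$

Hence $\sum_jc_{k,j}$ increases at iteration $k$ by $t_kW_k-t_k(W_k-1)=t_k$, so it equals $S_k$. Every $j\in\mathcal A_N$ has $j^+=N$. Thus $c_{N,j}=0$ for $j<N$, and $c_{N,N}=S_N$.

(b) We use induction on $D$. The case $D=0$ is clear. Let primes denote the quantities for depth $D-1$, and put $b_i=a_{n-i+1}/a_n$.

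The epoch consists of $n$ blocks of length $N'$. For $k=(i-1)N'+k'$ with $1\le k'\le N'$, we have $t_k=b_it'_{k'}$. The last index of each block $i<n$ expires at $N$. All other indices expire inside their block, as at depth $D-1$. Therefore

$$|\mathcal A_k|\le(n-1)+(n-1)(D-1),\qquad S_N=S'_{N'}\sum_ib_i=a_nS'_{N'}.$$

Let $\Omega_i=1+\sum_{l<i}\omega_{lN'}$. Inside block $i$, the recursion (6) is that of depth $D-1$ with the constant $1$ replaced by $\Omega_i$. By linearity, $W_k=\Omega_iW'_{k'}$.

Part (a) then gives $t_{iN'}W_{iN'}=b_i\Omega_iS'_{N'}$. So for $i<n$,

$$\Omega_{i+1}=\Omega_i\Big(1+\frac{b_i}{\sum_{l>i}b_l}\Big)=\Omega_i\,\frac{a_{n-i+1}^2}{a_{n-i}^2}.$$

Since $\Omega_1=1$, we get $\Omega_i=b_i^{-2}$. It follows that $t_k^2W_k=(t'_{k'})^2W'_{k'}=1/(16L)$. □

### 6.2. Proof of Theorem 3.1

Put $S=S_N$. The hypothesis says that $m\rho S^2\le1/1024$. In particular $\eta_k\rho<1$, so each proximal step is well defined. Its optimality condition gives $s_k\in\partial r(x_k)$ with

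$$v_k:=\frac{x_{k-1}-x_k}{t_k}=S_k(H_k+s_k).$$

Let $V=\max_k\|v_k\|$ and $\delta_k=\nabla h(x_k)-\nabla h(x_{k-1})$. Define $p_0=0$ and

$$p_k=\sum_{j\le k}c_{k,j}\nabla h(x_j)+S_ks_k.$$

Then $p_k-v_k=t_kW_k\delta_k-S_k\xi_k$. By Lemma 3.1(b),

$$\|p_k-v_k\|^2\le\frac{W_k\|\delta_k\|^2}{8L}+2S^2\|\xi_k\|^2.\tag{8}$$

*Step 1: one iteration.* Define

$$B_j(x)=h(x)-h(x_j)-\langle\nabla h(x_j),x-x_j\rangle,\qquad F_k=\Phi+\sum_{j\in\mathcal A_k}\omega_jB_j.$$

The function $F_k$ equals $W_kh+r$ plus an affine function. At $x_k$ it has the subgradient

$$q_k=W_k\nabla h(x_k)-\sum_{j\in\mathcal A_k}\omega_j\nabla h(x_j)+s_k.$$

By (4) and (5),

$$F_k(x_{k-1})-F_k(x_k)\ge t_k\langle q_k,v_k\rangle+\frac{W_k\|\delta_k\|^2}{8L}-\frac32\rho W_kt_k^2V^2.$$

By (7), $p_k-p_{k-1}=t_kq_k+S_{k-1}(s_k-s_{k-1})$, where the last term is absent for $k=1$. The second inequality in (4) therefore gives

$$t_k\langle q_k,v_k\rangle\ge\langle p_k-p_{k-1},v_k\rangle-\rho St_kV^2.$$

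Expanding squares shows that

$$\langle p_k-p_{k-1},v_k\rangle\ge\tfrac12\|p_k\|^2-\tfrac12\|p_{k-1}\|^2-\tfrac12\|p_k-v_k\|^2.$$

Combine these three inequalities with (8) and with $t_kW_k=c_{k,k}\le S$. We obtain

$$F_k(x_k)+\tfrac12\|p_k\|^2+\tfrac12\|p_k-v_k\|^2\le F_k(x_{k-1})+\tfrac12\|p_{k-1}\|^2+\tfrac52\rho St_kV^2+2S^2\|\xi_k\|^2.\tag{9}$$

*Step 2: summation.* We have $F_1=\Phi$. Since $B_k(x_k)=0$,

$$F_{k+1}(x_k)=F_k(x_k)-\sum_{j:\,j^+=k}\omega_jB_j(x_k).$$

Sum (9) up to iteration $k$, and write $F_k(x_k)$ in terms of $\Phi(x_k)$. Each $j<k$ contributes exactly one term $-\omega_jB_j(x_l)$ to the right side, where $l=\min\{k,j^+\}$.

Now $\|x_l-x_j\|\le(S_{j^+}-S_j)V$ and $\omega_j(S_{j^+}-S_j)=c_{j,j}\le S$. By weak convexity, the term is at most $\frac\rho2SV^2(S_{j^+}-S_j)$. Also,

$$\sum_j(S_{j^+}-S_j)=\sum_kt_k|\mathcal A_k|\le mS.$$

Consequently, for every $k$,

$$\Phi(x_k)+\tfrac12\|p_k\|^2+\tfrac12\|p_k-v_k\|^2\le\Phi(x_0)+E,\qquad E:=3m\rho S^2V^2+2S^2\sum_{l=1}^N\|\xi_l\|^2.\tag{10}$$

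*Step 3: bounding $V$.* By Lemma 3.1(a), $p_N=Sg$, where $g=\nabla h(x_N)+s_N$. Let $Q=\Phi(x_0)-\Phi(x_N)+E$. Then (10) at $k=N$ gives $S^2\|g\|^2\le2Q$.

The function $\Phi$ is $2\rho$-weakly convex, and $\|x_k-x_N\|\le SV$. Hence

$$\Phi(x_N)-\Phi(x_k)\le\sqrt{2Q}\,V+\rho S^2V^2.$$

The two squared terms in (10) sum to at least $\|v_k\|^2/4$. Maximizing over $k$ gives

$$\frac{V^2}4\le Q+\sqrt{2Q}\,V+\rho S^2V^2\le9Q+\frac{V^2}8,$$

where we used $\sqrt{2Q}\,V\le8Q+V^2/16$ and $\rho S^2\le1/16$. So $V^2\le72Q$, and $3m\rho S^2V^2\le Q/2$. By the definition of $Q$,

$$Q\le2[\Phi(x_0)-\Phi(x_N)]+4S^2\sum_l\|\xi_l\|^2.$$

The theorem follows from $\|g\|^2\le2Q/S^2$ and $S^2=A^2/(16L)$. □

### 6.3. Proof of Corollary 3.1

(a) Let $D\ge0$ be the largest integer with $2^{D^2+2D}\le\max\{1,Z/8\}$, and take $n=2^D$. Then

$$D\le\sqrt{\log_2Z},\quad m\le4^D,\quad mN\le Z,\quad N\ge2^{-4D-6}Z,\quad 2^{-D}N\le A\le N.\tag{11}$$

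Moreover, $64mA^2\rho\le\max\{64,Z^2\}\rho\le L$, so Theorem 3.1 applies. All delays are at most $N-1\le\tau$.

Run $P=\lfloor K/(mN)\rfloor\ge K/(2mN)$ epochs, each starting from the previous output. Averaging Theorem 3.1 over the epochs gives

$$\mathbb E\|\partial\Phi(x_R)\|^2\le\frac{128\,mN\,L\Delta}{KA^2}+8N\sigma^2.$$

The claim follows from (11).

(b) Take $Z=K$ and run one epoch. By (11), $A\ge2^{-5D-6}K$, which gives the first bound.

In the strongly convex case, $\|\partial\Phi(x)\|^2\ge2\mu(\Phi(x)-\Phi^*)$. By Theorem 3.1, an epoch with $A^2\ge32\kappa$ at least halves the gap. Take $n=2^D$, with $D$ the least integer such that $4^{D^2-D}\ge32\kappa$. Such an epoch costs at most $2^{D^2+2D}=\sqrt\kappa\,2^{\mathcal O(1+\sqrt{\log\kappa})}$ calls. □

### 6.4. Proof of Theorem 3.2

A *routine of strength $\lambda$ and size $M$* is a predetermined sequence of steps of the stated form that uses $g_X$ at no more than $M$ of its iterates. Started at any $y$, it ends at a point $x$, and there is a vector $v$ with two properties.

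- **(i)** For all $u$, $\Phi(x)\le\Phi(u)+\langle v,y-u\rangle-\frac\lambda2\|v\|^2$.
- **(ii)** Both $v$ and $x-y+\lambda v$ are combinations of those $M$ projected gradients, with predetermined nonnegative coefficients.

The single step $x=y-g_X(y)/L$, with $v=g_X(y)$, is a routine of strength $1/L$ and size 1. In this case (i) is the standard inequality of [14, Lemma 2.3].

Given a routine, we build a stronger one. Put $u_0=z_0=y$. For $i=1,\dots,n$, move from $u_{i-1}$ to

$$y_i=u_{i-1}-(u_{i-1}-z_{i-1})/a_i.$$

Run the given routine from $y_i$, obtaining the endpoint $u_i$ and the vector $v_i$. Define $z_i=z_{i-1}-\lambda a_iv_i$. Then

$$u_i-z_i=(1-1/a_i)(u_{i-1}-z_{i-1})+(u_i-y_i+\lambda v_i)+\lambda(a_i-1)v_i.$$

By induction, $u_i-z_i$ is a predetermined nonnegative combination of at most $iM$ projected gradients. The move to $y_{i+1}$ can therefore be made with at most $iM$ delayed steps.

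Apply (i) at $u$ with weight $a_i$ and, for $i\ge2$, at $u_{i-1}$ with weight $a_{i-1}^2$. Since $a_i^2y_i=a_{i-1}^2u_{i-1}+a_iz_{i-1}$,

$$\begin{aligned}a_i^2\Phi(u_i)-a_{i-1}^2\Phi(u_{i-1})-a_i\Phi(u)&\le a_i\langle v_i,z_{i-1}-u\rangle-\tfrac\lambda2a_i^2\|v_i\|^2\\&=\frac{\|z_{i-1}-u\|^2-\|z_i-u\|^2}{2\lambda}.\end{aligned}$$

Summing over $i$ proves (i) for the endpoint $u_n$, with strength $\lambda'=a_n^2\lambda$ and vector $v'=(y-z_n)/\lambda'$. Property (ii) holds because $v'$ is a nonnegative combination of the $v_i$ and $u_n-y+\lambda'v'=u_n-z_n$. The new size is $nM$.

After $D$ nestings the strength is $A^2/L$. The number of steps satisfies $T_0=1$ and $T_D\le nT_{D-1}+\binom n2n^{D-1}$. Hence $T_D\le n^D(1+D(n-1)/2)$.

Choose $n$ and $D$ as in Appendix 6.3 with $Z=K$. Then $T_D\le4^DN\le K$. Property (i) at $x^*$ bounds the gap by $L\|x_0-x^*\|^2/(2A^2)$, and (11) completes the proof. □

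### 6.5. Proof of Theorem 4.1

By scaling, we may assume $L=4$, and it suffices to bound the ratio $\|\nabla h(x_T)\|^2/(h(0)-\min h)$. Write the method as

$$x_k=x_{k-1}-\sum_j\eta_{jk}\nabla h(x_j).$$

A pair $(j,k)$ with $\eta_{jk}>0$ is an *arc*, with *source* $j$, *arrival* $k$ and *weight* $\eta_{jk}$. Thus $1\le k-j\le\tau+1$. Two arcs are *disjoint* if one arrives no later than the source of the other. The *mass* of an interval of times is the total weight of the arcs with both ends in it.

A *chain* is a sequence of integer times

$$0=\alpha_0=\beta_0\le\gamma_0<\alpha_1\le\beta_1\le\gamma_1<\dots<\alpha_q\le\beta_q\le\gamma_q=T.$$

Let $M_l$ be the mass of $[\alpha_l,\gamma_l]$. Let $J_l$ be the total weight of the arcs from $[\beta_{l-1},\gamma_{l-1}]$ to $[\alpha_l,\beta_l]$. We require $J_l>0$.

**Lemma 6.1.** *For every chain there is a convex $h$ on $\mathbb R^{q+1}$, with 4-Lipschitz gradient, such that*

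$$\frac{\|\nabla h(x_T)\|^2}{h(0)-\min h}\ge\frac1{2M_0+1}\prod_{l=1}^q\Big(\frac{J_l}{2M_l+1}\Big)^2.\tag{12}$$

*Proof.* Put $f_0=1$ and $f_l=f_{l-1}J_l/(2M_l+1)$. Define $\psi_l$ by $\psi_l(0)=0$ and $\psi_l'(z)=\min\{\max\{z,0\},f_l\}$. Let $h(x)=\sum_{l=0}^q\psi_l(e_l(x))$, where

$$e_0(x)=2M_0+1-x^{(0)},\qquad e_l(x)=x^{(l-1)}-x^{(l)}-\theta_l.$$

The thresholds are chosen in order. Let $\theta_l$ be the value of coordinate $l-1$ at time $\alpha_l-1$, when the method is run on the terms $0,\dots,l-1$ only. In that run, coordinate $l-1$ is nondecreasing and coordinate $l$ is zero. So $\theta_l\ge0$, and $e_l\le0$ before time $\alpha_l$. Adding the terms $l,\dots,q$ therefore does not change the iterates through time $\alpha_l$.

The function $h$ is convex. Its gradient is 4-Lipschitz, since the linear part of $(e_0,\dots,e_q)$ has norm at most 2. Setting all coordinates to $2M_0+1$ shows that $\min h=0$. Also $0<h(0)\le2M_0+1$.

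Let $u_l(k)=\psi_l'(e_l(x_k))\in[0,f_l]$ and $u_{q+1}=0$. Then $\partial_lh(x_k)=u_{l+1}(k)-u_l(k)$, and $u_l(k)=0$ for $k<\alpha_l$. Hence $x_k^{(l)}\le f_lM_l$ for $k\le\gamma_l$.

We claim that $u_l=f_l$ on $[\beta_l,\gamma_l]$. For $l=0$ this follows from $e_0(x_k)\ge M_0+1$. If it holds for $l-1$, then for $k\in[\beta_l,\gamma_l]$,

$$x_k^{(l-1)}-\theta_l=\sum_{k'=\alpha_l}^k\sum_j\eta_{jk'}\big(u_{l-1}(j)-u_l(j)\big)\ge f_{l-1}J_l-f_lM_l.$$

Thus $e_l(x_k)\ge f_{l-1}J_l-2f_lM_l=f_l$, which proves the claim. Finally, $\|\nabla h(x_T)\|\ge u_q(T)=f_q$. □

Disjoint arcs $(j_1,k_1),\dots,(j_s,k_s)$ inside $[a,b]$, listed in order, *split* it into the intervals $[a,j_1],[k_1,j_2],\dots,[k_s,b]$. The next lemma lets a chain cross a short interval at a cost that does not depend on the weights.

**Lemma 6.2.** *Suppose an interval contains at most $\nu\ge1$ arcs. It can be split by $s\ge0$ disjoint arcs, of weights $\eta_1,\dots,\eta_s$, into intervals of masses $M_0,\dots,M_s$ such that*

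$$\frac{\prod_{i=0}^s(2M_i+1)}{\prod_{i=1}^s\eta_i}\le U:=(3\nu)^{2\log_2\nu+3}.$$

*Proof.* Put $\zeta_i=(3\nu)^{2i}$. Let $q_i\le\nu$ be the largest number of disjoint arcs heavier than $\zeta_i$. For some $0\le i\le\log_2\nu+1$ we have $q_{i+1}\ge q_i/2$.

Take $q_{i+1}$ disjoint arcs heavier than $\zeta_{i+1}$, and extend them to a maximal disjoint family of arcs heavier than $\zeta_i$. At least half of its $s$ members are heavier than $\zeta_{i+1}$. The product of their weights is thus at least $(3\nu\zeta_i)^s$.

By maximality, each resulting interval has $2M+1\le3\nu\zeta_i$. The ratio is therefore at most $3\nu\zeta_i\le U$. □

Let $\varrho>0$ be the maximum of the right side of (12) over all chains. We bound $\varrho$ by constructing one chain at each scale and averaging over the scales.

Divide the times $1,\dots,T$ into consecutive blocks of length $\tau+1$, the last possibly shorter. An arc belongs to the block in which it arrives. Let $\mu_b$ be the total weight belonging to block $b$. Arcs in distinct, non-adjacent blocks are disjoint. Any three blocks have at most $\nu:=3(\tau+1)^2$ arcs.

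*Step 1: a test function.* For constants $0<\varepsilon\le1/4$ and $\Gamma\ge2$, define

$$\varphi(z)=\begin{cases}-z,&0\le z<1/2,\\ \min\{\log(ez/2),\ \tfrac12\log(ez),\ \Gamma\}-5\varepsilon,&z\ge1/2.\end{cases}$$

Let $\chi=3/5$ and $I=\int_0^\infty\varphi(z)z^{-\chi-1}\,dz$. As $\varepsilon\to0$ and $\Gamma\to\infty$, this integral tends to

$$-\frac{2^{\chi-1}}{1-\chi}+2^\chi\Big(\frac{\log(e/4)}\chi+\frac1{\chi^2}\Big)-\frac{(e/4)^\chi}{2\chi^2}>0.2.$$

Fix absolute constants $\varepsilon$ and $\Gamma$ for which $I>0$. Put

$$\lambda_0=e^{4\Gamma+4}\nu^2U/\varepsilon^2=\exp\big(\mathcal O(\log^2(\tau+2))\big).$$

*Step 2: a chain at scale $\lambda$.* We show that for every $\lambda\ge\lambda_0$,

$$\tfrac12\log(\lambda\varrho)\ge\sum_b\varphi(\mu_b/\lambda)-T/\lambda.\tag{13}$$

Call a block *heavy* if $\mu_b\ge\lambda/2$. A *run* is a maximal sequence of consecutive heavy blocks. An arc of a run is *significant* if its weight exceeds $\varepsilon\lambda/\nu$. Every heavy block has a significant arc, and its other arcs weigh at most $\varepsilon\lambda$ in total.

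We cut $[0,T]$ at each run. Arcs of different runs are disjoint, so these cuts do not interfere. The intervals before, between and after the runs are called *outer*. Intervals created between two cuts of the same run are called *inner*. We take $\beta_l=\alpha_l$ unless stated otherwise.

For a run, let $J$ be the product of its values $J_l$, divided by the product of $2M+1$ over its inner intervals. Suppose the run has $k$ blocks. We will arrange that no significant arc lies inside an outer interval, and that

$$\log\frac{eJ}{2\lambda}-k\varepsilon\ge\sum_{b\text{ in the run}}\varphi(\mu_b/\lambda).\tag{14}$$

*Case A: no two significant arcs of the run are disjoint.* Then $k\le2$, and the latest source of these arcs precedes their earliest arrival. End the current interval at that source. Start the next interval one step later, and take its $\beta$ to be the latest significant arrival.

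Every significant arc crosses this cut, so $J\ge(1-2\varepsilon)\sum_b\mu_b$. For $k=1$, inequality (14) follows from $\log(1-2\varepsilon)\ge-4\varepsilon$. For $k=2$, use also

$$\log\frac{e(z_1+z_2)}2\ge\tfrac12\log(ez_1)+\tfrac12\log(ez_2).$$

*Case B: some two significant arcs are disjoint.* Split at a largest disjoint family of significant arcs. Its size $s$ is at least $\max\{2,k/2\}$, so $s-1\ge k/4$. By maximality, none of the resulting intervals contains a significant arc of the run.

An inner interval meets at most three blocks. Otherwise it would contain two consecutive full blocks, and hence a significant arc of the second one. We may therefore split each of the $s-1$ inner intervals by Lemma 6.2. This gives

$$\frac J\lambda\ge\frac{(\varepsilon\lambda/\nu)^s}{\lambda U^{s-1}}\ge\Big(\frac{\varepsilon^2\lambda}{\nu^2U}\Big)^{s-1}\ge e^{(\Gamma+1)k}.$$

Since $\varphi\le\Gamma$, inequality (14) follows.

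Now take logarithms in (12). For the first outer interval use $\frac12\log y\le\frac12\log\lambda+y/(2\lambda)$. For the others use $\log y\le\log(2\lambda/e)+y/(2\lambda)$. In both cases $y=2M+1$. We obtain

$$\tfrac12\log(\lambda\varrho)\ge\sum_{\text{runs}}\log\frac{eJ}{2\lambda}-\sum_{\text{outer}}\frac{M+1/2}{\lambda}.$$

The outer masses total at most the weight of the non-heavy blocks, plus $\varepsilon\lambda$ for each heavy block. There are at most $T+1\le2T$ outer intervals. Together with (14), this proves (13).

*Step 3: averaging over scales.* Let $Y=1/(\varrho\lambda_0)$. If $Y\le1$, the theorem follows. Otherwise put $\lambda=\lambda_0y$ in (13), multiply by $y^{\chi-1}$, and integrate over $[1,Y]$.

For fixed $z\ge0$, the function $y\mapsto\varphi(z/y)$ is first nonnegative and then nonpositive. Therefore

$$\int_1^Y\varphi(z/y)y^{\chi-1}dy\ge\min\Big\{0,\ z^\chi I-\int_0^1\varphi(z/y)y^{\chi-1}dy\Big\}\ge-\frac\Gamma\chi.$$

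There are at most $T$ blocks, so the integrated inequality gives

$$\frac12\Big(\frac{Y^\chi-1}{\chi^2}-\frac{\log Y}\chi\Big)\le T\Big(\frac\Gamma\chi+\frac1{1-\chi}\Big).$$

Hence $Y=\mathcal O(T^{1/\chi})=\mathcal O(T^{5/3})$. It follows that

$$\varrho=\frac1{\lambda_0Y}\ge e^{-\mathcal O(\log^2(\tau+2))}\,T^{-5/3},$$

and Lemma 6.1 supplies the required function. □
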